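# OPTIMAL HALF-SPACE DESCRIPTIONS FOR DYKSTRA'S ALGORITHM IN N-CONVEX REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be the cone of $N$-convex functions on $q$ equally spaced points, with $N$ fixed and $q\to\infty$. When $K$ is described by its usual inequalities, Dykstra's algorithm can need order $q^{2N+1}$ projections to halve its error, and the worst-case constant $\sigma$ in Perkins's a posteriori error bound has order $q^N$. We determine how far both can be reduced by adding redundant homogeneous inequalities. Over all descriptions of $K$ by $n$ unit normals, with $n$ arbitrary, the infimum of $n\sigma^2$ is $q^{N+o(1)}$. With the Hoffman constant in place of $\sigma$, the infimum is $q^{\omega_N+o(1)}$ for an explicit rational number $\omega_N$. Here $\omega_N=1$ for $N\le4$, $\omega_5=3/2$, $\omega_6=7/4$, $\omega_7=23/12$, and $\omega_N/N\to2^{-5/3}$. The same exponent governs the algorithm. For every description and every order of projection chosen independently of the data, halving the error takes at least a constant times $q^{\omega_N}$ projections in the worst case. For an explicit description visited in random order, $q^{\omega_N+o(1)}$ projections halve the expected error.

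**Key words.** Dykstra's algorithm, Hildreth's algorithm, $N$-convex regression, Hoffman constant, redundant inequalities, lower bounds

**AMS subject classifications.** Primary, 41A29; Secondary, 65F10, 15A39

## 1. Introduction.

Let $a_1,\dots,a_n$ be unit vectors in $\mathbb R^q$, let $A$ be the matrix with these rows, and let $K=\{y\mid Ay\le0\}$. Dykstra's algorithm [6], which for half spaces is that of Hildreth [9], approximates the nearest point $P_K(y_0)$. It keeps one multiplier $\mu_j$ for each row, initially zero. At step $m$ it selects an index $j=j_m$ and sets

$$\xi_m=\max\{-\mu_j,\langle a_j,y_m\rangle\},\qquad \mu_j\leftarrow\mu_j+\xi_m,\qquad y_{m+1}=y_m-\xi_ma_j. \tag{1.1}$$

The sequence $\{j_m\}$ is called the control. For the classical cyclic control, linear convergence is due to Iusem and De Pierro [12] and to Deutsch and Hundal [5].

Perkins [17] supplied an error bound that can be evaluated during the cyclic iteration. For large $m$ it reads

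$$\|y_m-P_K(y_0)\|\le2\|A_C^+\|\,\|A_Cy_m\|. \tag{1.2}$$

Here $C=\{j\mid\langle a_j,P_K(y_0)\rangle=0\}$ is the critical set, $A_C$ consists of the rows indexed by $C$, and $A_C^+$ is its Moore–Penrose inverse. His principal application is $N$-convex regression, in which

$$K=\{y\in\mathbb R^q\mid\Delta^Ny(t)\ge0,\ 1\le t\le q-N\} \tag{1.3}$$

and $\Delta$ is the forward difference. Convergence is slow for this cone. In his example with $N=1$ and $q=31$, the error still exceeds $0.1$ after $18{,}000$ projections.

Both the iteration (1.1) and the bound (1.2) depend on the inequalities that are used to describe $K$. The cone (1.3) is known before any data arrive, so we are free to design a better list of inequalities for it. This paper determines how much can be gained.

A *description* of the cone (1.3) is a matrix $A$ with any number $n$ of unit rows, repetitions allowed, such that $K=\{y\mid Ay\le0\}$. Put

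$$\sigma(A)=\max_C\|A_C^+\|,\qquad\theta(A)=\sup_{y\notin K}\frac{\mathrm d(y,K)}{\|(Ay)_+\|},$$

where $C$ runs over the nonempty critical sets. Thus $\sigma$ is the worst-case constant in (1.2), and $\theta$ is the constant of Hoffman [10]. Listing every row $w$ times divides both by $\sqrt w$ and improves neither error bound. The meaningful quantities are therefore $n\sigma^2$ and $n\theta^2$. The second is familiar from the analysis of randomized projections by Leventhal and Lewis [14]. For the usual description both have order $q^{2N+1}$. We prove that, for fixed $N$,

$$\inf_An\,\sigma(A)^2=q^{N+o(1)},\qquad\inf_An\,\theta(A)^2=q^{\omega_N+o(1)}, \tag{1.4}$$

where $\omega_N$ is given by the recursion (2.5). It follows that a description with $n=q^{1+o(1)}$ and $\theta\le q^{o(1)}$ exists if and only if $N\le4$. With $\sigma$ in place of $\theta$, one exists if and only if $N=1$.

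Section 2 proves the lower bounds in (1.4). It also shows that (1.1) needs at least order $q^{\omega_N}$ steps to halve the error in the worst case, for every description and every control that does not depend on $y_0$. For $N\ge5$ the difficult data are discrete splines whose knots cluster on a prescribed hierarchy of scales. Section 3 constructs descriptions that attain both exponents, and shows that random control attains the exponent $\omega_N$ for the number of steps. We do not prove this last statement for cyclic control.

The closest earlier work concerns multilevel methods. The idea of improving a relaxation method by passing from a basis to a redundant multilevel family comes from Bramble, Pasciak, and Xu [3] and Griebel [8]. The dual of $N$-convex regression is an obstacle problem of order $2N$. For second-order obstacle problems, sign-preserving multilevel splittings were constructed by Tai [18]; see also the survey [7]. Our upper bounds for $N=1$ are in substance an instance of that theory, and we claim no novelty for them. Holtz and Kunoth [11] introduced higher-order B-splines into monotone multigrid. For Dykstra's algorithm itself, examples of long stalls [1] and a method for skipping them [19] concern a given list of sets. Likewise, estimates of Hoffman constants such as [4] concern a given system. We know of no earlier superlinear lower bound that holds for every description of (1.3).

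Half spaces may also be generated from the iterates, as in the method of Pang [16]. Such methods lie outside our lower bound. Some restriction of this kind is necessary, since one projection suffices if the normal is allowed to be parallel to $y_0-P_K(y_0)$.

## 2. Definitions, lemmas, and lower bounds.

Fix $N\ge1$, let $q$ be sufficiently large in terms of $N$, and put $p=q-N$. The constants implied by $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ depend only on $N$. An unadorned norm is Euclidean.

Let $V$ be the space of real sequences on $\mathbb Z$ that vanish outside $\{1,\dots,p\}$, and let $V_+$ be the cone of nonnegative sequences in $V$. The unit sequence at $t$ is $\delta_t$. Let $D:\mathbb R^q\to V$ be the surjective map given by $(Dy)(t)=\Delta^Ny(t)$ for $1\le t\le p$. For a finitely supported sequence $\varphi$ put

$$\|\varphi\|_E^2=\sum_{t\in\mathbb Z}(\Delta^N\varphi(t))^2.$$

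If $\varphi\in V$, then $(D^{\mathrm T}\varphi)(t)=(-1)^N\Delta^N\varphi(t-N)$, and so $\|D^{\mathrm T}\varphi\|=\|\varphi\|_E$.

The polar cone of $K$ is $-D^{\mathrm T}V_+$. Consequently the rows of a description have the form

$$a_j=-D^{\mathrm T}\varphi_j,\qquad\varphi_j\in V_+,\qquad\|\varphi_j\|_E=1.$$

A list of this form is a description exactly when it contains a multiple of each of $\delta_1,\dots,\delta_p$. The usual description contains nothing else.

If $y\in K$ and $Dy$ has support $Z$, the critical set at $y$ is

$$C(Z)=\{j\mid\varphi_j=0\text{ on }Z\}.$$

Since $D$ is surjective, every $Z\subset\{1,\dots,p\}$ occurs.

**Lemma 2.1.** *Let $A$ be a description.*

(a) *If $Z\ne\{1,\dots,p\}$, then $\|A_{C(Z)}^+\|$ is the least $T$ such that every $\lambda\in V$ vanishing on $Z$ equals $\sum_{j\in C(Z)}\mu_j\varphi_j$ for some $\mu$ with $\|\mu\|\le T\|\lambda\|_E$.*

(b) *If every $\lambda\in V_+$ equals $\sum_j\mu_j\varphi_j$ for some $\mu\ge0$ with $\|\mu\|\le T\|\lambda\|_E$, then $\theta(A)\le T$.*

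*Proof.* The sequences $\varphi_j$, $j\in C(Z)$, span the elements of $V$ that vanish on $Z$. Part (a) is therefore the minimum norm property of the Moore–Penrose inverse of $A_{C(Z)}^{\mathrm T}$.

For (b), the vector $v=y-P_K(y)$ lies in the polar cone, so $v=A^{\mathrm T}\mu$ with $\mu\ge0$ and $\|\mu\|\le T\|v\|$. Hence $\|v\|^2=\langle v,y\rangle=\langle\mu,Ay\rangle\le T\|v\|\,\|(Ay)_+\|$. ∎

The next lemma limits the distance that the algorithm can travel in terms of the residuals at its starting point.

**Lemma 2.2.** *For every control, $\|y_m\|$ is nonincreasing and*

$$\|y_m-y_0\|^2\le\sum_{i<m}\langle a_{j_i},y_0\rangle_+^2.$$

*Proof.* In (1.1), either $\xi_i=\langle a_{j_i},y_i\rangle$ or $\langle a_{j_i},y_i\rangle<\xi_i\le0$. In both cases $\xi_i\langle a_{j_i},y_i\rangle\ge\xi_i^2$, so $\|y_i\|^2-\|y_{i+1}\|^2\ge\xi_i^2$. Summing and writing $v=y_0-y_m$, we obtain

$$\|v\|^2+\sum_{i<m}\xi_i^2\le2\langle v,y_0\rangle.$$

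Now $v=\sum_j\mu_ja_j$, where $\mu_j\ge0$ is the sum of the $\xi_i$ with $j_i=j$. Therefore

$$2\langle v,y_0\rangle\le2\sum_j\mu_j\langle a_j,y_0\rangle_+=2\sum_{i<m}\xi_i\langle a_{j_i},y_0\rangle_+\le\sum_{i<m}\xi_i^2+\sum_{i<m}\langle a_{j_i},y_0\rangle_+^2.\qquad∎$$

Fix a smooth function $\chi\ge0$ that is supported in $[1/5,4/5]$ and equals $1$ on $[1/4,3/4]$. If $0\le l\le N$ and $\zeta_1,\dots,\zeta_l\in[0,q]$, then

$$\lambda(t)=\chi(t/q)\prod_{i=1}^l(t-\zeta_i)\quad\text{satisfies}\quad\lambda\in V,\quad\|\lambda\|_E^2\lesssim q^{2l+1-2N}, \tag{2.1}$$

because the $N$th derivative of this function is $O(q^{l-N})$. In the other direction, repeated summation gives

$$\|\lambda\|\le q^N\|\lambda\|_E\qquad(\lambda\in V). \tag{2.2}$$

These estimates settle the usual description. Lemma 2.1 and (2.2) give $\sigma,\theta\lesssim q^N$, and $\lambda(t)=\chi(t/q)$ gives $\sigma\gtrsim q^N$. If $Dy_0=(-1,\dots,-1)$, as in Perkins's example, all residuals are $O(1)$, while

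$$\mathrm d(y_0,K)\ge\langle-D^{\mathrm T}\lambda,y_0\rangle/\|\lambda\|_E\gtrsim q^{N+1/2}.$$

Hence $\theta\asymp q^N$. By Lemma 2.2, at least order $q^{2N+1}$ steps are needed to halve the error.

To treat arbitrary descriptions, we need to know how zeros restrict the size of a sequence. We use the following standard property of divided differences [2]. For integers $t_0<\dots<t_k$,

$$g[t_0,\dots,t_k]\text{ is a convex combination of the numbers }\Delta^kg(t)/k!,\quad t_0\le t\le t_k-k. \tag{2.3}$$

Let $U$ be an interval with integer endpoints and length $|U|\ge N$. Put

$$E_U(g)=\sum_{[t,t+N]\subset U}(\Delta^Ng(t))^2.$$

Call $g$ *balanced on $U$* if, for each $0\le k<N$, the numbers $\Delta^kg(t)$ with $[t,t+k]\subset U$ are neither all positive nor all negative. By (2.3), a sequence with $N$ zeros in $U$ is balanced on $U$.

**Lemma 2.3.** *If $g$ is balanced on $U$, $0\le k<N$, and $[t,t+k]\subset U$, then*

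$$|\Delta^kg(t)|\le|U|^{N-k-1/2}E_U(g)^{1/2}.$$

*Proof.* The absolute value of $\Delta^kg$ is at most its oscillation. The oscillation is at most the sum of $|\Delta^{k+1}g(t)|$ over $[t,t+k+1]\subset U$, a sum with at most $|U|$ terms. Apply the Cauchy–Schwarz inequality for $k=N-1$, and then use downward induction. ∎

Let $\varphi\in V$. For each zero $z\in\{1,\dots,p\}$ of $\varphi$, let $r(z)$ be the least integer $r\ge N$ for which $[z-r,z+r]$ contains at least $N$ zeros of $\varphi$. Zeros outside $\{1,\dots,p\}$ are counted. Write $U(z)=[z-r(z),z+r(z)]$ and $E(z)=E_{U(z)}(\varphi)$.

**Lemma 2.4.** *We have $r(z)\le q$, the interval $U(z)$ contains at most $2N+1$ zeros of $\varphi$, and $\sum_zE(z)\lesssim\|\varphi\|_E^2$. Moreover,*

$$(\Delta^{N-1}\varphi(t))^2\le2r(z)E(z)\qquad\text{whenever }[t,t+N-1]\subset U(z). \tag{2.4}$$

*Proof.* The interval $[z-q,z+q]$ contains the zeros $p+1,\dots,p+N$, so $r(z)\le q$. If $r(z)=N$, then $U(z)$ has only $2N+1$ integer points. If $r(z)>N$, it has at most $N+1$ zeros by minimality.

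Fix an integer $t$, and consider the zeros $z\ge t$ with $t\in U(z)$. All of them lie in the interval belonging to the largest one, so there are at most $2N+1$ of them. The same holds for $z\le t$. Thus the intervals $U(z)$ have bounded overlap, which bounds $\sum_zE(z)$. Inequality (2.4) follows from Lemma 2.3. ∎

We can now bound the constant in (1.2) from below.

**Theorem 2.5.** *Every description satisfies $n\,\sigma(A)^2\gtrsim q^N$.*

*Proof.* The matrix $A=A_{C(\emptyset)}$ has rank $p$, and the squares of its singular values sum to $n$. Hence $n\sigma^2\ge p$, which settles the case $N=1$.

Let $N\ge2$ and $k=\lfloor N/2\rfloor$. For each integer $z\in[q/3,q/2]$ put $Z_z=\{z,z+2,\dots,z+2k-2\}$. The sequence (2.1) with these $k$ roots satisfies $|\lambda(z-1)|\ge1$. Lemma 2.1(a) and the Cauchy–Schwarz inequality give

$$1\lesssim\sigma^2q^{2k+1-2N}\sum_{j\in C(Z_z)}\varphi_j(z-1)^2.$$

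Suppose that $\varphi\in V_+$ vanishes on $Z_z$. Then every term with a negative coefficient in $\Delta^{2k}\varphi(z-1)$ is zero, so

$$0\le\varphi(z-1)\le\Delta^{2k}\varphi(z-1).$$

Square this inequality and sum over the $z$ for which $\varphi$ vanishes on $Z_z$. If $N=2k$, the sum is at most $\|\varphi\|_E^2$. If $N=2k+1$, it is $O(q\|\varphi\|_E^2)$ by Lemma 2.4. Summing the first display over $z$ therefore yields

$$q\lesssim\sigma^2q^{2k+1-2N}\cdot n\,q^{N-2k}=n\sigma^2q^{1-N}.\qquad∎$$

We next define the second exponent. Put $\alpha_j=2N-1-4j$, and put $\beta_j=\alpha_j/(\alpha_j+1)$ when $\alpha_j>0$. Starting from $\eta_1=0$, define

$$\eta_j=\beta_j(1+\eta_{j-1})\qquad\text{for }j=2,3,\dots,\text{ as long as }\alpha_j>\eta_{j-1}. \tag{2.5}$$

Let $k_N$ be the last index for which $\eta_j$ is defined, and set

$$\eta=\eta_{k_N},\qquad\omega_N=1+\eta.$$

Since $\eta_j$ is a weighted mean of $\eta_{j-1}$ and $\alpha_j$, the $\eta_j$ increase. Also $\alpha_j\le\eta$ for $j>k_N$. If $N\le4$, then $k_N=1$ and $\omega_N=1$. If $N\ge5$, then $2\le k_N\le(N-1)/2$ and $\omega_N>1$.

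The following lemma produces a random zero set to which no fixed sequence is well adapted.

**Lemma 2.6.** *There are a number $M>0$ and a random triple $(Z,t,\lambda)$, with $Z\subset\{1,\dots,p\}$, $t\in\{1,\dots,p\}\setminus Z$, and $0\ne\lambda\in V_+$ vanishing on $Z$, such that*

$$\lambda(t)^2\gtrsim Mq^{\eta}\|\lambda\|_E^2\quad\text{always}, \tag{2.6}$$

$$\mathbb E\big[\varphi(t)^2\,\mathbf 1\{\varphi=0\text{ on }Z\}\big]\lesssim Mq^{-1}\|\varphi\|_E^2\quad\text{for every }\varphi\in V. \tag{2.7}$$

*Proof.* If $N\le4$, take $t$ uniform in $\{1,\dots,p\}$, let $Z$ consist of the other $p-1$ points, and take $\lambda=\delta_t$ and $M=1$.

Let $N\ge5$ and $k=k_N$. Put $x_{k+1}=1$ and $x_j=\beta_jx_{j+1}$ for $j=k,\dots,2$, and let $\ell_j=\lceil q^{x_j}\rceil$. Induction using (2.5) gives $x_2+\dots+x_j=\eta_jx_{j+1}$. Hence $\ell_2\cdots\ell_k\ge q^\eta$. Define

$$M_j=\ell_{j+1}^{\alpha_j}\prod_{i=2}^j\ell_i^3\qquad(1\le j\le k).$$

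Since $\alpha_{j-1}=\alpha_j+4$, we have $M_j/M_{j-1}=\ell_{j+1}^{\alpha_j}/\ell_j^{\alpha_j+1}\asymp1$. Thus every $M_j$ is comparable to $M=M_k$.

Choose $z_1$ uniformly among the integers in $[q/3,q/2]$. For $2\le i\le k$, independently choose $z_i-z_1$ uniformly in $\{\ell_i,\dots,2\ell_i-1\}$. Put

$$Z=\bigcup_{i=1}^k\{z_i,z_i+1\},\qquad t=z_1-1.$$

For large $q$ these $2k+1$ points are distinct and lie in $[q/4,3q/4]$. Let $\lambda$ be the sequence (2.1) with root set $Z$. It is nonnegative on the integers because its roots come in adjacent pairs. Moreover,

$$\frac{\lambda(t)^2}{\|\lambda\|_E^2}\gtrsim q^{\alpha_k}\prod_{i=2}^k\ell_i^4=M\ell_2\cdots\ell_k,$$

which proves (2.6).

To prove (2.7), condition on $z_1=z$. We may assume $\varphi(z)=\varphi(z+1)=0$. Write $r=r(z)$. Let $j$ be the largest index in $\{2,\dots,k\}$ with $2\ell_j\le r$, and let $j=1$ if there is none. Then $r\le2\ell_{j+1}$.

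For $2\le i\le j$, every possible value of $z_i$ and of $z_i+1$ lies in $U(z)$. That interval contains at most $2N+1$ zeros. The conditional probability that $\varphi$ vanishes on $Z$ is therefore $O(1/(\ell_2\cdots\ell_j))$.

Suppose that $\varphi$ does vanish on $Z$ and that $\varphi(t)\ne0$. Complete the $2j$ points $z_i,z_i+1$, $i\le j$, to a set of $N-1$ distinct zeros $\zeta_1,\dots,\zeta_{N-1}$ in $U(z)$. Newton's formula gives

$$\varphi(t)=\varphi[\zeta_1,\dots,\zeta_{N-1},t]\prod_{i=1}^{N-1}(t-\zeta_i).$$

By (2.3) and (2.4),

$$\varphi(t)^2\lesssim rE(z)\cdot r^{2(N-1-2j)}\prod_{i=2}^j\ell_i^4=E(z)\,r^{\alpha_j}\prod_{i=2}^j\ell_i^4.$$

Since $\alpha_j>0$ and $r\le2\ell_{j+1}$, the conditional expectation is $O(M_jE(z))$. Average over $z$ and apply Lemma 2.4. ∎

**Theorem 2.7.** *Let $A$ be any description.*

(a) *$n\,\theta(A)^2\gtrsim q^{\omega_N}$.*

(b) *Let the control be a fixed sequence, or a random sequence whose distribution does not depend on $y_0$. For each $m\ge1$ there is a $y_0\notin K$ such that*

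$$\mathbb E\|y_m-P_K(y_0)\|\ge\Big(1-c\sqrt{m/q^{\omega_N}}\Big)\,\mathrm d(y_0,K),$$

*where $c$ depends only on $N$.*

*Proof.* Let $\nu_1,\dots,\nu_n\ge0$ have sum $1$. By (2.7), some realization of $(Z,t,\lambda)$ satisfies

$$\sum_{j\in C(Z)}\nu_j\varphi_j(t)^2\lesssim M/q.$$

Choose $y_0$ with $Dy_0=-\delta_t+\tau\sum_{z\in Z}\delta_z$. Then

$$\langle a_j,y_0\rangle=\varphi_j(t)-\tau\sum_{z\in Z}\varphi_j(z).$$

This equals $\varphi_j(t)$ for $j\in C(Z)$. For large $\tau$ it is negative for all other $j$. On the other hand, for every $\tau$,

$$\mathrm d(y_0,K)\ge\langle-D^{\mathrm T}\lambda,y_0\rangle/\|\lambda\|_E=\lambda(t)/\|\lambda\|_E.$$

By (2.6), $y_0\notin K$ and

$$\sum_j\nu_j\langle a_j,y_0\rangle_+^2\lesssim q^{-\omega_N}\,\mathrm d(y_0,K)^2. \tag{2.8}$$

The choice $\nu_j=1/n$ proves (a). For (b), take $\nu_j=m^{-1}\sum_{i<m}\Pr(j_i=j)$. Lemma 2.2 and (2.8) give

$$\mathbb E\|y_m-y_0\|^2\lesssim mq^{-\omega_N}\,\mathrm d(y_0,K)^2,$$

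and the triangle inequality completes the proof. ∎

## 3. Constructions, applications, and values of the exponent.

We now show that the exponents in Theorems 2.5 and 2.7 are attained. The symbol $\Lambda$ denotes $\exp(c_0\sqrt{\log q})$, where $c_0$ depends only on $N$ and may increase from one occurrence to the next. Thus $\Lambda=q^{o(1)}$.

Let $B$ be the cardinal B-spline of degree $N$. It is supported on $[0,N+1]$ and positive in the interior, its derivative of order $N-1$ is Lipschitz, and

$$\sum_{i\in\mathbb Z}B(x-i)=1,\qquad B(x)=2^{-N}\sum_{l=0}^{N+1}\binom{N+1}{l}B(2x-l). \tag{3.1}$$

Let $h_*$ be the least power of two that is at least $2N$. A *scale* is a power of two in $[h_*,q]$. A *window* of scale $h$ is an interval $J=[ih,(i+N+1)h]$ with $i\in\mathbb Z$. With it we associate

$$B_J(t)=B(t/h-i),\qquad J^*=[(i-1)h,(i+N+2)h].$$

For a polynomial $P$ of degree at most $2N$, put $\|P\|_J=h^{1/2-N}\max_{J^*}|P|$, the maximum being taken over the real interval. Then

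$$\|B_JP\|_E\lesssim\|P\|_J\asymp h^{-N-1/2}\sum_{t\in\mathbb Z}|B_J(t)P(t)|. \tag{3.2}$$

The first estimate follows by rescaling and bounding the $N$th derivative. For the second, the Riemann sums $h^{-1}\sum_tB(t/h)|P(t/h)|$ are norms on the polynomials of degree at most $2N$. As $h\to\infty$ they converge to $\int B|P|$, uniformly on bounded sets. They are therefore uniformly equivalent to any fixed norm on that space.

If $h>h_*$, then (3.1) writes $B_J$ as a positive combination of functions $B_I$ of scale $h/2$. We call these windows $I$ the *children* of $J$. They satisfy $I\subset J$ and $I^*\subset J^*$. To *refine* a window is to make this substitution.

Suppose that we start from $J$ and refine repeatedly, by a rule under which each refined window $I$ has scale greater than $h_*$ and $I^*$ meets a fixed set of at most $N$ points. Only $O(1)$ windows of each scale are refined. After collecting terms we obtain

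$$B_J=\sum_{I\in\mathcal F}b_IB_I,\qquad0<b_I\le1,\qquad|\mathcal F|\lesssim\log q. \tag{3.3}$$

The bound $b_I\le1$ follows by evaluating at a real point where $B_I$ is largest.

Write $J^*=[a,b]$. A polynomial is *elementary for $J$*, with *pair set* $Y$, if it has the form

$$Q(t)=(t-a)^u(b-t)^v\prod_{z\in Y}(t-z)(t-z-1),$$

where $Y\subset\{a,\dots,b-1\}$, $u,v\ge0$, and $u+v+2|Y|\le N-1$. It is nonnegative at the integers of $J^*$. The next lemma adapts the classical counting of zeros of nonnegative polynomials in Chebyshev systems [13].

**Lemma 3.1.** *If $g\ge0$ on $J^*\cap\mathbb Z$, there is a nonnegative combination $P$ of elementary polynomials for $J$ such that $g-P$ is nonnegative on $J^*\cap\mathbb Z$ and balanced on $J^*$.*

*Proof.* Among the nonnegative combinations with $P\le g$ on $J^*\cap\mathbb Z$, choose one that maximizes the sum of its values on that set. This is possible because the admissible coefficients form a compact set. Put $f=g-P$. No elementary polynomial vanishes at all zeros of $f$, since a small multiple of it could otherwise be added to $P$. We may assume $f\not\equiv0$.

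Split the zeros of $f$ into maximal runs of consecutive integers. A run of length $L$ that contains $a$ or $b$ can be covered by adjacent pairs and at most one endpoint factor, with total degree $L$. Any other run of length $L$ can be covered by adjacent pairs with total degree $2\lceil L/2\rceil$. Let $e$ be the sum of these degrees. By the preceding paragraph, $e\ge N$.

Select one point from each maximal run on which $f>0$. Select all points of the zero runs that contain $a$ or $b$, and $2\lceil L/2\rceil-1$ points from every other zero run of length $L$. This gives points $t_0<\dots<t_e$, and the indices at which $f$ is positive all have the same parity. For $0\le k<N$, the explicit formula for divided differences therefore gives

$$f[t_0,\dots,t_k]\;f[t_1,\dots,t_{k+1}]\le0.$$

By (2.3), $f$ is balanced. ∎

**Lemma 3.2.** *Every $\lambda\in V$ has a finite decomposition*

$$\lambda=g+\sum_JB_JP_J,\qquad\|g\|^2+\sum_J\|P_J\|_J^2\le\Lambda\|\lambda\|_E^2, \tag{3.4}$$

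*over distinct windows, with $g\in V$ and $\deg P_J<N$. Either one of the following can be arranged.*

(a) *If $\lambda$ vanishes on a set $X$ of integers containing $\mathbb Z\setminus\{1,\dots,p\}$, then $g$ vanishes on $X$ and each $P_J$ vanishes on $X\cap J^*$.*

(b) *If $\lambda\ge0$, then $g\ge0$ and each $P_J$ is a nonnegative combination of elementary polynomials for $J$.*

*Proof.* We first describe one step, applied to a sequence $g$ at a scale $h$. For each window $J$ of that scale we choose $P_J$ so that $f_J=g-P_J$ is balanced on $J^*$.

In case (b) we use Lemma 3.1. In case (a) we take $P_J=0$ if $|X\cap J^*|\ge N$. Otherwise we let $P_J$ interpolate $g$ at $N$ integers of $J^*$ that include $X\cap J^*$. Put

$$\tilde g=g-\sum_JB_JP_J=\sum_JB_Jf_J.$$

In case (a), $\tilde g$ again vanishes on $X$. In case (b), $0\le\tilde g\le g$.

We have $\Delta^Nf_J=\Delta^Ng$, and $|\Delta^kB_J|\lesssim h^{-k}$ for $k\le N$. Every interval $[t,t+N]$ that meets $J$ lies in $J^*$. Lemma 2.3 and the Leibniz rule for differences give

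$$\sum_{t\in J}f_J(t)^2\lesssim h^{2N}E_{J^*}(g),\qquad\|B_Jf_J\|_E^2\lesssim E_{J^*}(g).$$

By (3.2), $\|P_J\|_J^2\lesssim h^{-2N}\sum_{t\in J}P_J(t)^2$. The intervals $J^*$ of one scale have bounded overlap, and hence

$$\|\tilde g\|\lesssim h^N\|g\|_E,\qquad\|\tilde g\|_E\lesssim\|g\|_E,\qquad\sum_J\|P_J\|_J^2\lesssim h^{-2N}\|g\|^2+\|g\|_E^2. \tag{3.5}$$

Let $R=2^{\lceil\sqrt{\log q}\,\rceil}$, and let $L$ be the largest integer with $h_*R^L\le q$. Then $L\lesssim\sqrt{\log q}$. Starting with $g=\lambda$, perform the step at the scales $h_*R^L,h_*R^{L-1},\dots,h_*$, each time replacing $g$ by $\tilde g$.

By (2.2) and (3.5), there is a constant $c\ge1$ such that the input at scale $h$ satisfies

$$\|g\|_E\le c^{L+1}\|\lambda\|_E,\qquad\|g\|\le c^{L+1}(Rh)^N\|\lambda\|_E.$$

The final remainder has norm $O(c^{L+1}\|\lambda\|_E)$. The sum in (3.4) is therefore $O\big((L+1)c^{2L+2}R^{2N}\big)\|\lambda\|_E^2$, which is at most $\Lambda\|\lambda\|_E^2$. ∎

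To *list* a nonzero $\psi\in V_+$ is to include $\psi/\|\psi\|_E$ among the $\varphi_j$. The *cost* of a representation $\sum_j\mu_j\varphi_j$ is $\|\mu\|$. Cost is subadditive. If $\psi$ is listed $w$ times, then equal coefficients on the copies represent it at cost $\|\psi\|_E/\sqrt w$.

Both constructions will verify the following property of the decomposition (3.4):

$$\text{each }B_JP_J\text{ is represented at cost }O(\log q)\,\|P_J\|_J\text{ by listed sequences supported in }J. \tag{3.6}$$

A nonzero sequence is supported in only $O(\log q)$ windows, and $g$ is represented by unit sequences at cost $O(\|g\|)$. By the Cauchy–Schwarz inequality, (3.4) and (3.6) then give a representation of $\lambda$ of cost at most $\Lambda\|\lambda\|_E$.

**Theorem 3.3.** *There is a description with $n\lesssim q^N\log q$ and $\sigma(A)\le\Lambda$.*

*Proof.* List each of $\delta_1,\dots,\delta_p$ exactly $q^{N-1}$ times. Next, let $I$ be a window of scale $s$, with $I^*=[a,b]$, and let $Y\subset I^*\cap\mathbb Z$ have $l\le(N-1)/2$ elements. Put

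$$W(t)=\prod_{z\in Y}(t-z),\qquad\gamma=\min\{|W(t)|\mid t\in(I^*\cap\mathbb Z)\setminus Y\}.$$

Then $1\le\gamma\lesssim s^l$. The sequences

$$\psi_u^\pm(t)=B_I(t)\Big(\frac{t-a}{s}\Big)^u\big(W(t)^2\pm\gamma W(t)\big),\qquad0\le u<N,$$

are nonnegative and vanish on $Y$. List $\lceil q^{N-1}/\gamma^2\rceil$ copies of each one that is nonzero and belongs to $V$.

Since $\gamma^2\lesssim q^{N-1}$, the ceiling changes the count by at most a constant factor. For fixed $I$,

$$\sum_Y\gamma^{-2}\le\sum_{t\in I^*\cap\mathbb Z}\ \sum_{Y\not\ni t}\ \prod_{z\in Y}|t-z|^{-2}\lesssim s.$$

Only $O(q/s)$ windows of scale $s$ meet $[1,p]$. Hence $n\lesssim q^N\log q$.

Now let $\lambda\in V$ vanish on $Z$. Apply Lemma 3.2(a) with $X=Z\cup(\mathbb Z\setminus\{1,\dots,p\})$. By Lemma 2.1(a), it suffices to verify (3.6) using sequences that vanish on $X$.

Let $J$ have scale $h$, and let $P=P_J\ne0$. Then $|X\cap J^*|<N$. Starting from $J$, refine each window $I$ that has scale greater than $h_*$ and $|X\cap I^*|\ge N/2$. This gives (3.3).

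Let $I\in\mathcal F$ have scale $s$. If $I\ne J$, then $P$ has at least $N/2$ zeros within distance $O(s)$ of $I$. The interpolation error formula and Markov's inequality give $\max_{I^*}|P|\lesssim(s/h)^{N/2}\max_{J^*}|P|$. Therefore

$$\|P\|_I\lesssim(h/s)^{(N-1)/2}\|P\|_J, \tag{3.7}$$

and this also holds when $I=J$.

If $s=h_*$, represent $B_IP$ by the sequences $\delta_t$ with $t\in I\setminus X$. The cost is $O(q^{-(N-1)/2}\|P\|_I)$, which is $O(\|P\|_J)$ by (3.7).

If $s>h_*$, then $Y=X\cap I^*$ has $l\le(N-1)/2$ elements, and $W$ divides $P$. Write

$$P(t)=W(t)\sum_uc_u\Big(\frac{t-a}{s}\Big)^u.$$

For polynomials of bounded degree, the maximum norm of a product is comparable to the product of the maximum norms. Hence $|c_u|\lesssim s^{-l}\max_{I^*}|P|$. We have

$$B_IP=\sum_u\frac{c_u}{2\gamma}(\psi_u^+-\psi_u^-),\qquad\|\psi_u^\pm\|_E\lesssim s^{1/2-N+2l}.$$

The $\psi_u^\pm$ vanish on $X$, so the nonzero ones have been listed. The cost is $O(s^lq^{-(N-1)/2}\|P\|_I)$, which is again $O(\|P\|_J)$ by (3.7). Summing over $\mathcal F$ proves (3.6). ∎

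For the Hoffman constant all coefficients must be nonnegative. There are two ways to handle a cluster of zeros. We can list a sequence adapted to the whole cluster, which takes many rows because there are many possible clusters. Or we can refine until the cluster separates, which increases the norms of the pieces. The following inequality shows that a suitable combination of the two always loses at most a factor of order $q^\eta$.

**Lemma 3.4.** *Let $k\ge1$ and $0\le x_2\le\dots\le x_{k+1}$. For some $j\in\{1,\dots,k\}$,*

$$F_j:=\sum_{i=2}^jx_i+\sum_{i=j+1}^k\alpha_i(x_{i+1}-x_i)\le\eta\,x_{k+1}.$$

*Proof.* Suppose first that $k\le k_N$. Put

$$d_j=\sum_{i=2}^jx_i-\eta_jx_{j+1},\qquad v_j=F_j-d_j.$$

Then $d_1=0$ and $v_k=\eta_kx_{k+1}\le\eta x_{k+1}$. From (2.5), for $2\le j\le k$,

$$d_j-d_{j-1}=(1+\eta_{j-1})(x_j-\beta_jx_{j+1}),\qquad v_j-v_{j-1}=(\alpha_j-\eta_{j-1})(x_j-\beta_jx_{j+1}).$$

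Thus $v_j-v_{j-1}=\rho_j(d_j-d_{j-1})$, where the numbers $\rho_j=(\alpha_j-\eta_{j-1})/(1+\eta_{j-1})$ are positive and decreasing.

Let $j$ be the largest index with $d_j\le0$. Then $F_j\le v_j$. If $j<k$, summation by parts gives

$$v_k-v_j=\rho_kd_k+\sum_{j<i<k}(\rho_i-\rho_{i+1})d_i-\rho_{j+1}d_j\ge0.$$

Hence $F_j\le v_k$, as required.

If $k>k_N$, apply the case just proved to $x_2,\dots,x_{k_N+1}$. Since $\alpha_i\le\eta$ for $i>k_N$, the remaining terms of $F_j$ sum to at most $\eta(x_{k+1}-x_{k_N+1})$. ∎

Let $Q$ be elementary for $J$ with pair set $Y$. If $I$ is $J$ or a descendant of $J$, and $I^*=[a',b']$, put $Y_I=Y\cap[a',b'-1]$. For a finite set $S$ of integers, let $\pi(S)$ be the product of the gaps between consecutive elements, with $\pi(S)=1$ when $|S|\le1$. Given a constant $c_1\ge1$, call $I$ *good* if

$$\pi(Y_I)\,\max\big\{1,\ \|Q\|_I^2/\|Q\|_J^2\big\}\le c_1q^\eta. \tag{3.8}$$

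**Lemma 3.5.** *The constant $c_1$ can be chosen, depending only on $N$, so that the following holds for all $J$ and $Q$. Refining every window that is not good, starting from $J$, gives an expansion (3.3) in which every $I\in\mathcal F$ is good.*

*Proof.* If $|Y|\le1$, then $J$ is good. Let $k=|Y|\ge2$, and let $J$ have scale $h$. Consider any chain $J=I_h,I_{h/2},\dots,I_{h_*}$ of successive children, indexed by scale. It suffices to find a good window in the chain such that $Y_I\ne\emptyset$ for all its predecessors $I$. Indeed, every window that the rule reaches and refines will then have scale greater than $h_*$, and its enlarged interval will meet $Y$.

The sets $Y_{I_s}$ decrease along the chain. For each $z\in Y$, record the least scale $s$ with $z\in Y_{I_s}$. Number the elements $z_1,\dots,z_k$ so that these scales satisfy $\ell_1\le\dots\le\ell_k$, and put $\ell_{k+1}=h$.

Adjoining $z_i$ to $\{z_1,\dots,z_{i-1}\}$ multiplies $\pi$ by at most the diameter of the resulting set, which is $O(\ell_i)$. Hence

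$$\pi(\{z_1,\dots,z_i\})\lesssim\ell_2\cdots\ell_i. \tag{3.9}$$

Lemma 3.4, with $x_i=\log\ell_i$, provides an index $j$ such that

$$\ell_2\cdots\ell_j\,G\le h^\eta,\qquad G=\prod_{i=j+1}^k(\ell_{i+1}/\ell_i)^{\alpha_i}. \tag{3.10}$$

Here $G\ge1$, because $2k\le N-1$ makes every exponent positive. If $j=k$, then (3.9) and (3.10) show that $J$ is good when $c_1$ is large.

If $j<k$, take $I=I_s$ with $s=\max\{h_*,\ell_{j+1}/2\}$. Every predecessor has scale at least $\ell_{j+1}\ge\ell_1$, so its pair set contains $z_1$. An element $z_i$ with $i>j$ can belong to $Y_I$ only if $\ell_i=h_*$. Thus (3.9) gives $\pi(Y_I)\lesssim\ell_2\cdots\ell_j$.

The pair of factors of $Q$ belonging to $z_i$ is $O(\max\{s,\ell_i\}^2)$ on $I^*$. Consequently

$$\max_{I^*}|Q|\lesssim h^{u+v}\ell_{j+1}^{2j}\prod_{i=j+1}^k\ell_i^2,\qquad\text{whereas}\qquad\max_{J^*}|Q|\asymp h^{u+v+2k}.$$

Since $s\asymp\ell_{j+1}$, we obtain

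$$\frac{\|Q\|_I^2}{\|Q\|_J^2}\lesssim h^{\alpha_k}\ell_{j+1}^{-\alpha_j}\prod_{i=j+1}^k\ell_i^4=G.$$

By (3.10), $I$ is good when $c_1$ is large. ∎

**Theorem 3.6.** *There is a description with $n\lesssim q^{\omega_N}(\log q)^{N+1}$ in which every $\lambda\in V_+$ has a representation with nonnegative coefficients and cost at most $\Lambda\|\lambda\|_E$. In particular, $\theta(A)\le\Lambda$.*

*Proof.* List $\delta_1,\dots,\delta_p$ once each. For each window $I$ and each elementary polynomial $Q$ for $I$, with pair set $Y$, list $B_IQ$ exactly $\lceil c_1q^\eta/\pi(Y)\rceil$ times, provided that $B_IQ\in V$ and $\pi(Y)\le c_1q^\eta$.

A nonempty set $Y$ is determined by its least element and its gaps. For a window of scale $s$, therefore, $\sum_Y1/\pi(Y)\lesssim s(\log q)^N$. Summing over $O(q/s)$ windows and $O(\log q)$ scales gives the stated bound on $n$.

Let $\lambda\in V_+$, and apply Lemma 3.2(b). We verify (3.6) with nonnegative coefficients. Write $P_J=\sum_Qc_QQ$, where the $Q$ are elementary and $c_Q>0$. Each sequence $c_QB_JQ$ lies between $0$ and $\lambda$, so $B_JQ\in V$. The last expression in (3.2) is additive on nonnegative sequences, and hence

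$$\sum_Qc_Q\|Q\|_J\lesssim\|P_J\|_J. \tag{3.11}$$

It is thus enough to represent one sequence $B_JQ$ at cost $O(\log q)\|Q\|_J$.

Expand $B_J$ by Lemma 3.5, and let $I\in\mathcal F$ with $I^*=[a',b']$. If $z\in Y\setminus Y_I$, then $t-z$ and $t-z-1$ are both nonnegative on $I^*$ or both nonpositive there. In the second case, change the sign of both. The endpoint factors of $Q$ are also nonnegative on $I^*$. A linear function that is nonnegative on $I^*$ is a nonnegative combination of $t-a'$ and $b'-t$. Therefore

$$Q=\sum_{Q'}c'_{Q'}Q',\qquad c'_{Q'}>0,$$

where each $Q'$ is elementary for $I$ with pair set $Y_I$.

Each $B_IQ'$ lies between $0$ and a multiple of $B_JQ$, so it belongs to $V$. By (3.8), it has been listed at least $c_1q^\eta/\pi(Y_I)$ times. The argument for (3.11) gives $\sum c'_{Q'}\|Q'\|_I\lesssim\|Q\|_I$. By (3.2) and (3.8), $B_IQ$ is represented at cost

$$O\Big(\|Q\|_I\sqrt{\pi(Y_I)/(c_1q^\eta)}\Big)=O(\|Q\|_J).$$

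Summing over $\mathcal F$ proves (3.6). The bound on $\theta$ follows from Lemma 2.1(b). ∎

Theorems 2.5, 2.7(a), 3.3, and 3.6 together prove (1.4). We next return to the algorithm. The proof below is the standard potential argument for randomized coordinate descent, as in Lu and Xiao [15].

**Theorem 3.7.** *Apply (1.1) to the description of Theorem 3.6, with the indices $j_m$ independent and uniformly distributed. For every $y_0\in\mathbb R^q$ and every $m\ge1$,*

$$\mathbb E\|y_m-P_K(y_0)\|^2\le\frac{\Lambda q^{\omega_N}}{m}\,\mathrm d(y_0,K)^2.$$

*Proof.* Put $y^*=P_K(y_0)$ and $d=\mathrm d(y_0,K)$. Theorem 3.6 gives $y_0-y^*=A^{\mathrm T}\mu^*$ with $\mu^*\ge0$ and $\|\mu^*\|\le\Lambda d$. For a state $y=y_0-A^{\mathrm T}\mu$ with $\mu\ge0$, define

$$\Gamma=\tfrac12\big(\|y\|^2-\|y^*\|^2\big),\qquad\Phi=\Gamma+\tfrac12\|\mu-\mu^*\|^2.$$

Since $\langle y^*,y_0-y^*\rangle=0$ and $Ay^*\le0$, we have $\langle y^*,y-y^*\rangle\ge0$. Hence $\Gamma\ge\frac12\|y-y^*\|^2$. Initially $\Gamma_0=d^2/2$, so $\Phi_0\le\Lambda d^2$.

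Consider a step with index $j$ and increment $\xi$, and write $g_j=\langle a_j,y\rangle$. By (1.1), $(\xi-g_j)(\mu_j+\xi-\mu_j^*)\le0$. The change in $\Phi$ is therefore

$$\xi(\mu_j+\xi-\mu_j^*)-\xi g_j\le g_j(\mu_j-\mu_j^*).$$

The average of the right side over $j$ is $\langle y,y^*-y\rangle/n\le-\Gamma/n$. Thus $\mathbb E\Phi_{i+1}\le\mathbb E\Phi_i-\mathbb E\Gamma_i/n$. By Lemma 2.2, $\Gamma_i$ is nonincreasing, and summation gives

$$(1+m/n)\,\mathbb E\Gamma_m\le\Phi_0.$$

The bound on $n$ in Theorem 3.6 completes the proof. ∎

The added rows have long supports, but they need not make a step expensive. Each row is a piecewise polynomial sequence of bounded degree with a bounded number of pieces. One may store $y_m$ in a balanced binary tree of index intervals, keeping at each node a bounded number of moments and a pending polynomial update. The inner product and the update in (1.1) then take $O(\log q)$ arithmetic operations.

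Table 3.1 lists the exponents of $q$ for small $N$. The last row is obtained from (2.5).

**Table 3.1.**

| $N$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| $n\sigma^2$ and $n\theta^2$, usual description | 3 | 5 | 7 | 9 | 11 | 13 | 15 | 17 | 19 | 21 |
| $\inf n\sigma^2$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
| $\inf n\theta^2$ | 1 | 1 | 1 | 1 | 3/2 | 7/4 | 23/12 | 77/32 | 31/12 | 385/128 |

**Proposition 3.8.** $\lim_{N\to\infty}\omega_N/N=2^{-5/3}$.

*Proof.* Continue the formula in (2.5) for all $j\le(N-1)/2$, and write it as

$$\eta_j-\eta_{j-1}=1-\frac{1+\eta_{j-1}}{2N-4j}.$$

For the points $(j/N,\eta_j/N)$, this is a consistent one-step scheme, with step $1/N$, for the equation

$$f'(x)=1-\frac{f(x)}{2-4x},\qquad f(0)=0.$$

It converges uniformly on compact subintervals of $[0,1/2)$. With $b=2-4x$, the solution is $f=(2^{3/4}b^{1/4}-b)/3$. For $0<b\le2$, the difference $b-f$ vanishes only at $b=2^{-5/3}$, where it changes sign. The stopping points $k_N/N$ therefore converge to the corresponding value of $x$, and $\eta_{k_N}/N\to2^{-5/3}$. ∎

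For $N$-convex regression on an equally spaced grid, redundant inequalities thus lower the exponent of the normalized constant in Perkins's bound from $2N+1$ to $N$, and no further. With control independent of the data, the best exponent for the number of projections needed to halve the error is $\omega_N$, which is about $0.315N$ for large $N$. We have not determined whether the factor $\Lambda$ can be removed, whether cyclic control attains $\omega_N$, or whether the dependence on $m$ in Theorem 3.7 can be made geometric at the same cost in $q$.

## REFERENCES

[1] H. H. Bauschke, R. S. Burachik, D. B. Herman, and C. Y. Kaya, *On Dykstra's algorithm: Finite convergence, stalling, and the method of alternating projections*, Optim. Lett., 14 (2020), pp. 1975–1987.

[2] C. de Boor, *Divided differences*, Surv. Approx. Theory, 1 (2005), pp. 46–69.

[3] J. H. Bramble, J. E. Pasciak, and J. Xu, *Parallel multilevel preconditioners*, Math. Comp., 55 (1990), pp. 1–22.

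[4] F. Chaudhry, A. Monod, and K. Yano, *Explicit bounds on Hoffman constants for sparse polyhedral regularizers*, preprint, arXiv:2610.15241, 2026.

[5] F. Deutsch and H. Hundal, *The rate of convergence of Dykstra's cyclic projections algorithm: The polyhedral case*, Numer. Funct. Anal. Optim., 15 (1994), pp. 537–565.

[6] R. L. Dykstra, *An algorithm for restricted least squares regression*, J. Amer. Statist. Assoc., 78 (1983), pp. 837–842.

[7] C. Gräser and R. Kornhuber, *Multigrid methods for obstacle problems*, J. Comput. Math., 27 (2009), pp. 1–44.

[8] M. Griebel, *Multilevel algorithms considered as iterative methods on semidefinite systems*, SIAM J. Sci. Comput., 15 (1994), pp. 547–565.

[9] C. Hildreth, *A quadratic programming procedure*, Naval Res. Logist. Quart., 4 (1957), pp. 79–85.

[10] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

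[11] M. Holtz and A. Kunoth, *B-spline-based monotone multigrid methods*, SIAM J. Numer. Anal., 45 (2007), pp. 1175–1199.

[12] A. N. Iusem and A. R. De Pierro, *On the convergence properties of Hildreth's quadratic programming algorithm*, Math. Program., 47 (1990), pp. 37–51.

[13] S. Karlin and W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*, Interscience, New York, 1966.

[14] D. Leventhal and A. S. Lewis, *Randomized methods for linear constraints: Convergence rates and conditioning*, Math. Oper. Res., 35 (2010), pp. 641–654.

[15] Z. Lu and L. Xiao, *On the complexity analysis of randomized block-coordinate descent methods*, Math. Program., 152 (2015), pp. 615–642.

[16] C. H. J. Pang, *The supporting halfspace–quadratic programming strategy for the dual of the best approximation problem*, arXiv:1601.01174, 2016.

[17] C. Perkins, *A convergence analysis of Dykstra's algorithm for polyhedral sets*, SIAM J. Numer. Anal., 40 (2002), pp. 792–804.

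[18] X.-C. Tai, *Rate of convergence for some constraint decomposition methods for nonlinear variational inequalities*, Numer. Math., 93 (2003), pp. 755–786.

[19] C. Vestini and I. Kempf, *Fast-forwarding stalling in Dykstra's algorithm*, preprint, arXiv:2511.18132, 2025.
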